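# Learning Littlestone Classes under Noise with a Bounded Number of Switches per Drift

Claude

*Autonomous unpublished manuscript*

***Abstract*— A robot that learns to react to a person should rarely change its policy, yet follow quickly when the person's preference drifts. We study this tradeoff for every concept class with a finite number $L$ of outputs and finite Littlestone dimension $d$. An adversary chooses the parameters, and policies may lie outside the class. We give a deterministic algorithm that knows neither the noise level, the horizon nor the drift times, and has the following guarantee with probability $1-\alpha$. On every interval, however long, on which one concept of the class always gives a most likely output, it switches at most $(2+\varepsilon)d+O_\varepsilon(1)$ times. If that output leads by a margin $\gamma$ and the interval ends at time $t$, the algorithm departs from the concept $O_\varepsilon((d\log(Lt)+\log(1/\alpha))/\gamma^2)$ times. The factor 2 cannot be lowered in general. Under $\Delta$ adversarial deviations, the best deterministic algorithm that recovers from drift within $A$ errors makes $\Theta(d(1+\Delta/A))$ switches. This holds for every such class and every $A$ above a constant multiple of $d$.**

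## I. Introduction

A robot that shares a hallway with a person has to learn on which side that person likes to pass. The preference depends on observed parameters, the person sometimes deviates from it, and it may drift. If the robot revises its policy after every surprise, nobody can predict it. If it stops revising, it cannot follow drift.

Young and Zhang [1] posed this as a balance between *consistency* and *adaptiveness*. They proposed the dual expert algorithm for two control laws and expanded it to one threshold parameter. Additional parameters and outputs were left open. Later work [2] measured both properties for particular algorithms using Markov chains. The underlying question is how consistent any algorithm can be at a given adaptiveness. It also arises whenever a deployed model is costly to update [3].

Without deviations or drift the answer is classical. A class of Littlestone dimension $d$ can be learned with $d$ errors and $d$ switches, and no deterministic algorithm does better [4]. With $\Delta$ adversarial deviations the optimal number of errors is $\Theta(\Delta+d)$ [5], [6]. With two outputs, no drift, and random deviations of known margin $\gamma$, a learner can depart from the preference only $O(d\log T/\gamma^2)$ times in $T$ iterations, in expectation [7]. More general noise is treated in [8]. These results give no bound on switching that is independent of the number of deviations.

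Switching has been studied directly for arbitrary losses, both without drift [9] and with drift [10], [11]. In that setting, optimal regret requires a number of switches that grows polynomially with the horizon. For two constant concepts, avoiding false switches is the classical problem of change detection [12]. For general classes with noise and adversarial parameters, we know of no earlier bound on switching that is independent of the length of the run.

This paper proves such a bound and matches it from below. The results concern classes with finitely many outputs and finite $d$, and allow policies outside the class. We do not bound computation time.

1. *Random deviations (Theorem 4.1).* With high probability, $(2+\varepsilon)d+O_\varepsilon(1)$ switches suffice on every interval where one concept gives a most likely output. The count depends on neither the noise nor the length of the interval. For two outputs the same algorithm attains the rate of [7] after every drift, without knowing $\gamma$.
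2. *Adversarial deviations (Theorem 3.4 and Proposition 5.1).* For every class, deterministic recovery within $A$ errors costs $\Theta(d(1+\Delta/A))$ switches, provided that $A$ exceeds a constant multiple of $d$.
3. *The leading constant (Proposition 5.2).* For some classes, and environments that may choose the concept adaptively, the first result fails with any constant below 2.

Section II formulates the problem. Section III introduces the Patient Expert Algorithm, and Section IV expands it to noise of unknown level. Section V proves the lower bounds, and Section VI concludes.

## II. Background

Let $X$ be a set of parameters and $Y$ a set of $L\ge2$ outputs. Let $H$ be a class of concepts $h:X\to Y$.

A *tree* is a finite binary tree in which each internal node carries a parameter and its two edges carry different outputs. For a leaf $\ell$, let $H_\ell$ be the set of concepts that agree with the path to $\ell$. The tree is *shattered* if every $H_\ell$ is nonempty. The Littlestone dimension $d$ is the largest depth of a complete shattered tree [4], [13]. We assume $1\le d<\infty$, and give the empty class dimension $-1$.

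If a nonempty class is split according to the value of $h(x)$, at most one part keeps the full dimension. The standard optimal algorithm (SOA) keeps the concepts that agree with the data so far, and selects the output whose part has the largest dimension. It makes at most $d$ errors on data generated by a concept of $H$.

At iteration $t$ the learner holds a policy $f_t:X\to Y$. The environment sees the past and $f_t$, and chooses a parameter $x_t$ and a distribution $p_t$ on $Y$. The learner selects $f_t(x_t)$ and observes $x_t$ and an output $y_t\sim p_t$. It never observes $p_t$. We assume the usual measurability, which is automatic for countable $X$.

For an interval $I$ and a concept $h$, we count the iterations $t\in I$ of four kinds:

- $S(I)$ counts *switches*, where $f_{t+1}\ne f_t$.
- $E(I)$ counts *errors*, where $f_t(x_t)\ne y_t$.
- $\Delta(I,h)$ counts *deviations*, where $y_t\ne h(x_t)$.
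- $W(I,h)$ counts *wrong selections*, where $f_t(x_t)\ne h(x_t)$.

The margin of an output $y$ under a distribution $p$ is
$$g(p,y)=p(y)-\max_{z\ne y}p(z).$$
Write $a_-=\max\{-a,0\}$, and put
$$\gamma_t=g(p_t,h(x_t)),\qquad \Gamma(I,h)=\sum_{t\in I}(\gamma_t)_-^2 .$$
We call $I$ *stable* for $h$ if $\gamma_t\ge0$ throughout $I$, and stable *with margin* $\gamma$ if $\gamma_t\ge\gamma$ throughout. On a stable interval $\Gamma=0$, although $\Delta$ may grow linearly. If every $p_t$ is a point mass, then $\Gamma=\Delta$.

Our problem is to keep $S(I)$ small together with $W(I,h)$ and $E(I)$. Nothing is assumed about the iterations before $I$, so a bound for all intervals covers recovery from any drift.

Throughout, fix $\varepsilon\in(0,1]$ and set
$$\delta=\frac{\varepsilon}{10},\qquad \lambda=\frac{1+\delta}{2},\qquad \mu=\frac{1+\delta}{1-\delta},\qquad C_0=\frac3\delta\ln\frac1\delta .$$
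The letter $C$ denotes constants that depend only on $\varepsilon$. All ties are broken by fixed rules.

## III. Patient Expert Algorithm

The weighted majority algorithm [14] adds up the weights of the concepts, which costs $\log|H|$. We replace the sum by a quantity that depends only on $d$. For bounded $w:H\to[0,\infty)$ define
$$\Phi(w)=\sup_{\text{trees}}\ \sum_{\text{leaves }\ell}\lambda^{\operatorname{depth}(\ell)}\sup_{h\in H_\ell}w(h),$$
where an empty supremum is 0. Let $w^{x,y}(h)=w(h)\mathbf 1[h(x)=y]$.

The Patient Expert Algorithm (PEA) is given in Algorithm 1. After each selection it receives *advice* $z_t\in Y$ with a *credence* $c_t\in[0,1]$. It keeps its policy until the advice against that policy has total credence at least 1.

**Algorithm 1** Patient Expert Algorithm

1. Set $w(h)=\mu^{-d}$ for all $h$, and let the batch $B$ be empty. Repeat lines 2–4 for $t=1,2,\dots$
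2. Use the policy $f_t(x)=\arg\max_y\Phi(w^{x,y})$.
3. Receive $(x_t,z_t,c_t)$. **If** $f_t(x_t)\ne z_t$, add $t$ to $B$.
4. **If** $\sum_{s\in B}c_s\ge1$, make the following *update* for all $h$, and then empty $B$:
$$a(h)=\frac{\sum_{s\in B}c_s\mathbf 1[h(x_s)=z_s]}{\sum_{s\in B}c_s},$$
$$w(h)\leftarrow(1-\delta)\bigl(\delta+(1+\delta)a(h)\bigr)w(h)+\delta^2\mu^{-d}.$$

The floor on the weights follows [14], [15]. Weighted versions of SOA, and potentials defined over incomplete trees, appear in [6]. Trees whose nodes are sets of examples are bounded in [16]. Waiting for many errors before an update is also used for private learning of noise-free data [17].

### A. Weight Analysis

**Claim 3.1:** The function $\Phi$ is subadditive and positively homogeneous, and
$$\sup w\le\Phi(w)\le\mu^d\sup w .$$
If $y'$ maximizes $\Phi(w^{x,\cdot})$ and $y\ne y'$, then $\Phi(w^{x,y})\le\Phi(w)/(1+\delta)$.

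*Proof:* Subadditivity and homogeneity hold for each tree and pass to the supremum. The tree with one leaf gives $\sup w\le\Phi(w)$.

For the upper bound, let $V$ be a class of dimension at most $j$. We show by induction on the tree that the sum of $\lambda^{\operatorname{depth}(\ell)}$, over the leaves reached by concepts of $V$, is at most $\mu^j$. This is clear if $V$ is empty or the tree is a single leaf. Otherwise the two restrictions of $V$ at the root have dimensions at most $j$ and $j-1$, in some order. The sum is then at most $\lambda(\mu^j+\mu^{j-1})=\mu^j$.

Finally, attach two arbitrary trees below a root $x$ with edges $y$ and $y'$. Taking suprema gives
$$\Phi(w)\ge\lambda\bigl(\Phi(w^{x,y})+\Phi(w^{x,y'})\bigr)\ge(1+\delta)\Phi(w^{x,y}).\qquad■$$

**Claim 3.2:** At all times $\Phi(w)\le1$, and $\delta^2\mu^{-d}\le w(h)\le1$ for every $h$.

*Proof:* Initially $\Phi(w)\le1$ by Claim 3.1. The weights and the policy do not change while a batch is collected. The product $aw$ is therefore a convex combination of functions $w^{x_s,z_s}$ in which $z_s$ is not the selected output. Hence $\Phi(aw)\le1/(1+\delta)$.

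After the update, $\Phi$ is at most $(1-\delta)(\delta+1)+\delta^2=1$. The upper bound on $w(h)$ follows from Claim 3.1, and the lower bound from lines 1 and 4. ■

### B. Consistency Analysis

Let $U(I)$ be the number of updates in $I$, so that $S(I)\le U(I)$. The credence given to advice against $h$ is
$$D(I,h)=\sum_{t\in I}c_t\mathbf 1[h(x_t)\ne z_t].$$

**Proposition 3.3:** For every advice sequence, interval $I$ and concept $h\in H$,
$$U(I)\le(2+8\delta)d+C_0\bigl(1+D(I,h)\bigr),\tag{1}$$
$$\sum_{t\in I}c_t\mathbf 1[f_t(x_t)\ne z_t]\le2\bigl(U(I)+1\bigr).\tag{2}$$

*Proof:* Let $\psi(a)=\ln\bigl((1-\delta)(\delta+(1+\delta)a)\bigr)$. An update adds at least $\psi(a(h))$ to $\ln w(h)$. The function $\psi$ is concave, and $\psi(1)-\psi(0)=\ln(2+1/\delta)\le2\ln(1/\delta)$. Thus
$$\psi(a)\ge\psi(1)-2(1-a)\ln(1/\delta).$$

Every update in $I$ after the first uses a batch contained in $I$. Each such batch has total credence at least 1, so the values $1-a(h)$ for these updates sum to at most $D(I,h)$. By Claim 3.2, $\ln w(h)$ stays in a range of length $d\ln\mu+2\ln(1/\delta)$. Therefore
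$$(U(I)-1)\,\psi(1)\le d\ln\mu+2\ln(1/\delta)\bigl(1+D(I,h)\bigr).$$

Since $\delta\le1/10$, we have
$$\psi(1)=\ln(1+\delta-2\delta^2)\ge\delta(1-2.5\delta)\ge\tfrac34\delta .$$
Also $\ln\mu\le2\delta/(1-\delta^2)$, so $\ln\mu/\psi(1)\le2/(1-2.6\delta)\le2+8\delta$. Dividing by $\psi(1)$ and using $1\le C_0/9$ gives (1).

Each batch has total credence less than 2, and at most $U(I)+1$ batches meet $I$. This gives (2). ■

### C. Adaptiveness Analysis

The simplest advice is the observed output.

**Theorem 3.4:** Let $m\ge1$, and run PEA with $z_t=y_t$ and $c_t=1/m$. On every sequence, for every interval $I$ and every $h\in H$,
$$S(I)\le(2+\varepsilon)d+C_0\Bigl(1+\frac{\Delta(I,h)}m\Bigr),\qquad E(I)\le C\bigl(md+\Delta(I,h)\bigr).$$

*Proof:* Here $D=\Delta/m$, and the left side of (2) is $E(I)/m$. Apply Proposition 3.3. ■

For $A\ge Cd$, take $m=A/(Cd)$. Then PEA makes at most $A$ errors on any interval without deviations, whatever came before. It makes $O(d(1+\Delta/A))$ switches on any interval with $\Delta$ deviations.

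The advice can also be the selection of another learner. This makes that learner consistent at a small cost in accuracy.

**Corollary 3.5:** Fix $R\ge0$. Let $z_t$ be the selection of any other learner, and let $c_t=1/m$ with $m=\max\{1,C_0R/(\delta d)\}$. Whenever that learner makes at most $R$ wrong selections on $I$ relative to $h\in H$, PEA has
$$S(I)\le(2+\varepsilon)d+C_0,\qquad W(I,h)\le C(R+d).$$

*Proof:* We have $C_0D\le C_0R/m\le\delta d$, so (1) gives $U(I)\le(2+\varepsilon)d+C_0$. By (2), PEA disagrees with the advice at most $2m(U(I)+1)$ times. The advice disagrees with $h$ at most $R$ times. ■

## IV. Expanded Patient Expert Algorithm

Corollary 3.5 needs $R$ in advance. Under random noise, $R$ depends on the unknown margin and can grow with time. Restarting with ever larger guesses would give a bound on switching that grows as well. The Expanded Patient Expert Algorithm (EPEA) instead forecasts the output, and uses the confidence of the forecast to set the credence.

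Fix $\alpha\in(0,1)$ and a nondecreasing sequence
$$\Lambda_t\ge d\ln\bigl(L(t+1)\bigr)+\ln(1/\alpha).\tag{3}$$
The default choice is equality. Larger values give up adaptiveness in return for consistency against adversarial deviations.

**Theorem 4.1:** In every environment, with probability at least $1-\alpha$, EPEA satisfies the following for all intervals $I=[r,t]$ and all $h\in H$ simultaneously:
$$S(I)\le(2+\varepsilon)d+C_0+d\sum_{s\in I}\frac{(\gamma_s)_-^2}{\Lambda_s},\tag{4}$$
$$\sum_{s\in I:\ f_s(x_s)\ne h(x_s)}\gamma_s\ \le\ C\sqrt{W(I,h)\bigl(\Lambda_t+\Gamma(I,h)\bigr)}.\tag{5}$$
Moreover, $E(I)\le C(\Lambda_t+\Delta(I,h))$ holds on every sequence.

On the event of the theorem there are three consequences.

- On a stable interval of any length, there are at most $(2+\varepsilon)d+C_0$ switches. The margin may be zero.
- On a stable interval with margin $\gamma>0$, we have $W(I,h)\le C^2\Lambda_t/\gamma^2$.
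- With two outputs, the left side of (5) is the total probability of error in excess of that of $h$. On a stable interval it is at most $C\sqrt{|I|\Lambda_t}$.

For the hallway of [1], with $M$ sections and a threshold preference, $d\le\log_2M$. The robot thus changes its policy at most $(2+\varepsilon)\log_2M+C_0$ times between consecutive drifts.

We now construct the forecast. It uses the SOA experts of [7], [13], the defensive forecasting method of [18], and a mixture over stakes in the spirit of [19].

An *expert* $e$ consists of a start time $r$, times $r\le t_1<\dots<t_k$ with $0\le k\le d$, and one output for each $t_i$. From time $r$ it runs SOA, treating its own selections $e_t$ as the data. At each $t_i$ it selects the listed output in place of the SOA selection. If no concept remains, it selects a fixed output. Its prior weight is
$$\pi(e)=\frac1{2r(r+1)}\prod_{i=1}^k\frac1{L(t_i+1)^2}.$$
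These weights sum to at most $\frac12\prod_{s\ge2}(1+s^{-2})<1$.

A *bettor* is a pair $\beta=(e,j)$ with $j\ge1$. Its capital $Z_\beta$ starts at $\pi_\beta=2^{-j}\pi(e)$. Given a forecast distribution $q$ on $Y$ at time $t$, its *stake* is 0 if $e$ has not started, and otherwise
$$\sigma_\beta=\begin{cases}g(q,e_t)_-/10,&j=1,\\[2pt] 2^{-j}\,\mathbf 1[e_t\ne f_t(x_t)],&j\ge2.\end{cases}$$
Bettors with $j=1$ stop the forecast from being confidently wrong. The others stop it from hesitating while the policy is wrong.

A *direction* for $y$ at $q$ is a vector $v=\mathbf 1_y-\nu$. Here $\mathbf 1_y$ is the point mass at $y$, and $\nu$ is a distribution on the maximizers of $q$ over $Y\setminus\{y\}$. The entries of $v$ lie in $[-1,1]$, and for every distribution $p$,
$$\langle v,q\rangle=g(q,y),\qquad\langle v,p\rangle\ge g(p,y).\tag{6}$$
Set $C_1=320C_0/\delta$.

**Algorithm 2** Expanded Patient Expert Algorithm

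1. Start Algorithm 1 and set $Z_\beta=\pi_\beta$. Repeat lines 2–5 for $t=1,2,\dots$
2. Use the policy $f_t$ of Algorithm 1, and observe $x_t$.
3. Choose a forecast $q_t$, and a direction $v_\beta$ for $e_t$ at $q_t$ for each started bettor, such that
$$\sum_\beta Z_\beta\sigma_\beta\langle v_\beta,\mathbf 1_y-q_t\rangle\le0\quad\text{for all }y\in Y.\tag{7}$$
4. Let $z_t=\arg\max_yq_t(y)$ and $b_t=g(q_t,z_t)$. Pass $(x_t,z_t,c_t)$ to Algorithm 1, where $c_t=d\,b_t^2/(C_1\Lambda_t)$.
5. Observe $y_t$, and set $Z_\beta\leftarrow Z_\beta\bigl(1+\sigma_\beta\langle v_\beta,\mathbf 1_{y_t}-q_t\rangle\bigr)$.

Note that $c_t\le1$, because $0\le b_t\le1$ and $\Lambda_t\ge d$.

### A. Performance Analysis

**Claim 4.2:** Line 3 can always be carried out. The capitals stay positive and sum to at most 1.

*Proof:* Suppose the capitals have these properties before time $t$. The function $g(\cdot,y)$ is concave on $\mathbb R^Y$, and its supergradients are exactly the directions for $y$.

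Give each started bettor the concave function $G_\beta(q)=-g(q,e_t)_-^2/20$ if $j=1$, and $G_\beta(q)=\sigma_\beta\,g(q,e_t)$ if $j\ge2$. In both cases every supergradient is the stake times a direction.

After collecting like terms, $\sum_\beta Z_\beta G_\beta$ is a nonnegative combination of at most $2L$ concave functions. Let $q_t$ maximize it over the distributions on $Y$. The first-order condition and the sum rule for supergradients give (7).

Stakes are at most $1/4$, so each factor in line 5 is at least $1/2$. By (7), the total capital does not increase. ■

**Claim 4.3:** With probability at least $1-\alpha$, the following holds for every bettor $\beta=(e,j)$ and every $t\ge r$, where $r$ is its start time and $\sigma_s$ its stake at time $s$:
$$\sum_{s=r}^t\sigma_s\bigl(g(p_s,e_s)-g(q_s,e_s)\bigr)\le5\sum_{s=r}^t\sigma_s^2+2\ln\frac1{\pi_\beta}+\ln\frac1\alpha .\tag{8}$$

*Proof:* Let $v_s$ be the bettor's direction at time $s$. We have $Z_\beta\le1$, and $\ln(1+\xi)\ge\xi-\xi^2$ for $|\xi|\le1/2$. Hence
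$$\sum_s\sigma_s\langle v_s,\mathbf 1_{y_s}-q_s\rangle\le4\sum_s\sigma_s^2+\ln(1/\pi_\beta).$$

Both $\sigma_s$ and $v_s$ are fixed before $y_s$ is drawn, and $\langle v_s,\mathbf 1_{y_s}\rangle\in[-1,1]$. By Hoeffding's lemma,
$$\exp\sum_s\Bigl(\sigma_s\langle v_s,p_s-\mathbf 1_{y_s}\rangle-\tfrac12\sigma_s^2\Bigr)$$
is a nonnegative supermartingale that starts at 1. By Ville's inequality, the probability that it ever exceeds $1/(\alpha\pi_\beta)$ is at most $\alpha\pi_\beta$. Take a union bound over the bettors, add the two resulting inequalities, and apply (6). ■

From now on we work on the event of Claim 4.3. Fix $r$ and $h$. Let $t_1<t_2<\cdots$ be the at most $d$ times at which SOA errs when it starts at $r$ and is given the data $(x_s,h(x_s))$.

For $t\ge r$, consider the expert $e$ that starts at $r$ and lists the outputs $h(x_{t_i})$ at the times $t_i\le t$. It agrees with $h$ on $[r,t]$. By (3) and $4r(r+1)\le(L(r+1))^2$,
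$$2\ln\frac2{\pi(e)}+\ln\frac1\alpha\ \le\ K_t:=4\Lambda_r+\frac4d\sum_{t_i\le t}\Lambda_{t_i}\ \le\ 8\Lambda_t .\tag{9}$$
The quantity $K_t$ grows only at the times $t_i$. This is what will make the number of switches independent of $t$.

**Claim 4.4:** Let $I=[r,t]$, and let $\mathcal W\subseteq I$ be the set of the $W=W(I,h)$ wrong selections. Then
$$\sum_{s\in I}b_s^2\,\mathbf 1[h(x_s)\ne z_s]\le40K_t+4\Gamma(I,h),\tag{10}$$
$$\sum_{s\in\mathcal W}\gamma_s\le\sum_{s\in\mathcal W}b_s\mathbf 1[f_s(x_s)\ne z_s]+25\sqrt{W\Lambda_t}.\tag{11}$$

*Proof:* Put $u_s=g(q_s,h(x_s))_-$. For the bettor $(e,1)$, inequalities (8) and (9) give
$$\tfrac1{10}\sum_su_s(\gamma_s+u_s)\le\tfrac1{20}\sum_su_s^2+K_t .$$
Since $-u_s\gamma_s\le u_s^2/4+(\gamma_s)_-^2$, this yields $\sum_su_s^2\le40K_t+4\Gamma(I,h)$. If $h(x_s)\ne z_s$, then $u_s=q_s(z_s)-q_s(h(x_s))\ge b_s$. This proves (10).

If $W\le16\Lambda_t$, then (11) follows from $\gamma_s\le1$. Otherwise choose $\eta=2^{-j}$ with
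$$\tfrac12\sqrt{\Lambda_t/W}<\eta\le\sqrt{\Lambda_t/W}.$$
Then $j\ge2$ and $2\ln(1/\eta)\le\ln(4t)\le2\Lambda_t$. For the bettor $(e,j)$, inequalities (8) and (9) give
$$\sum_{s\in\mathcal W}\bigl(\gamma_s-g(q_s,h(x_s))\bigr)\le5\eta W+\frac{10\Lambda_t}\eta\le25\sqrt{W\Lambda_t}.$$
Let $s\in\mathcal W$. If $h(x_s)\ne z_s$, then $g(q_s,h(x_s))\le0$. If $h(x_s)=z_s$, then $g(q_s,h(x_s))=b_s$ and $f_s(x_s)\ne z_s$. This proves (11). ■

### B. Consistency Analysis

We use summation by parts in the following form. Suppose every initial sum of one finite sequence is at most the corresponding sum of another. Then the inequality between their totals survives multiplication of the terms by positive nonincreasing weights. The same holds for tail sums and nondecreasing weights.

*Proof of (4):* Inequality (10) holds for every right endpoint, with the same times $t_i$. So on $I$, the initial sums of $b_s^2\mathbf 1[h(x_s)\ne z_s]$ are at most those of
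$$160\Lambda_s\mathbf 1[s=r]+\frac{160\Lambda_s}d\mathbf 1[s\in\{t_1,t_2,\dots\}]+4(\gamma_s)_-^2 .$$
Multiplying by the nonincreasing weights $d/(C_1\Lambda_s)$ gives
$$D(I,h)\le\frac d{C_1}\Bigl(320+4\sum_{s\in I}\frac{(\gamma_s)_-^2}{\Lambda_s}\Bigr).$$
Substitute this in (1) and use $C_1=320C_0/\delta$. We obtain
$$U(I)\le(2+9\delta)d+C_0+d\sum_{s\in I}\frac{(\gamma_s)_-^2}{\Lambda_s}.\tag{12}$$
Since $S(I)\le U(I)$, this proves (4). ■

### C. Adaptiveness Analysis

*Proof of (5):* Apply (2) and (12) to each interval $[r',t]$ with $r'\in I$. This gives
$$\sum_{s=r'}^tc_s\mathbf 1[f_s(x_s)\ne z_s]\le Cd+2d\sum_{s=r'}^t\frac{(\gamma_s)_-^2}{\Lambda_s}.$$
These are inequalities between tail sums, if the term $Cd$ is placed at $s=t$. Multiplying by the nondecreasing weights $C_1\Lambda_s/d$ gives
$$\sum_{s\in I}b_s^2\,\mathbf 1[f_s(x_s)\ne z_s]\le C\bigl(\Lambda_t+\Gamma(I,h)\bigr).$$
Now (5) follows from (11) and the Cauchy–Schwarz inequality. ■

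*Proof of the error bound:* Given any sequence, consider the environment that produces it with point masses. EPEA is deterministic, so the event of Claim 4.3 has probability 0 or 1. It therefore holds.

In this environment $\gamma_s=-1$ at deviations and $\gamma_s=1$ elsewhere. Thus (5) gives $W-2\Delta\le C\sqrt{W(\Lambda_t+\Delta)}$, and hence $W\le C(\Lambda_t+\Delta)$. Since $E\le W+\Delta$, Theorem 4.1 is proved. ■

## V. Lower Bounds

The learners in this section may be randomized. As in Section II, the environment sees the current policy.

### A. The Tradeoff for Every Class

**Proposition 5.1:** Let $H$ have dimension $d$. Fix $\gamma\in(0,1]$, $A>0$ and $G\ge0$. Put $n=1+\lfloor G/A\rfloor$, and let $T\ge n(1+A/\gamma^2)$. Suppose that in every environment, with probability at least $1-\alpha$, a learner has $W(I,h)\le A/\gamma^2$ whenever $I\subseteq[1,T]$ is stable for $h$ with margin $\gamma$.

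Then in some environment, with probability at least $1-\alpha$, there are $I\subseteq[1,T]$ and $h\in H$ with
$$\Gamma(I,h)\le G\qquad\text{and}\qquad S(I)\ge dn .$$

*Proof:* The environment makes $n$ passes down a complete shattered tree of depth $d$. At a node $x$ it picks an edge whose output $y$ differs from the current policy at $x$. It presents $x$ with the distribution $\gamma\mathbf 1_y+(1-\gamma)\,\mathrm{Unif}(Y)$ until the policy switches, and then follows that edge. Under this distribution $y$ has margin $\gamma$, and every other output has margin $-\gamma$.

Each initial part of a pass is stable with margin $\gamma$ for some concept, and consists entirely of wrong selections. On the event of the learner's guarantee, every pass therefore ends within $A/\gamma^2$ iterations. Each pass contains $d$ switches.

Let $I$ be the union of the passes, and let $h$ agree with the last one. Each earlier pass adds at most $A$ to $\Gamma(I,h)$, so $\Gamma(I,h)\le(n-1)A\le G$. ■

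With $\gamma=1$ and $\alpha=0$, the proposition says that recovery within $A$ errors forces $d(1+\lfloor\Delta/A\rfloor)$ switches on a sequence with at most $\Delta$ deviations. This matches Theorem 3.4 up to a constant factor, for every class and every $A\ge Cd$.

Under noise, take $\Lambda_s$ constant on $[1,T]$ in Theorem 4.1. For every $A\ge C(d\ln(L(T+1))+\ln(1/\alpha))$, EPEA then recovers within $A/\gamma^2$ wrong selections and makes $O(d(1+\Gamma/A))$ switches. This also matches the proposition.

### B. The Factor Two

**Proposition 5.2:** For each $\kappa\in(1,2)$ there are $k$ and $\theta>0$ such that, for all large $d$, some class with two outputs and dimension at most $d$ has the following property. Take any learner, any $p\in(0,1/2)$ and any positive integer $N\le2^{\theta d}$. There is an environment in which:

- Every run is stable with margin $1-2p$ for some concept, which may depend on the run.
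- With probability at least $(p/(N+1))^k$, the first $N$ iterations contain more than $\kappa d$ switches or at least $N-k$ wrong selections.

*Proof:* We first build the class. Let $n=\lfloor\kappa d\rfloor+1$ and fix $\rho\in(1/2,1/\kappa)$. By Hoeffding's inequality, there is $\theta>0$, depending only on $\rho$, such that
$$\Pr[\mathrm{Bin}(n,1/2)>\rho n]\le2^{-3\theta n}.$$
Let $Q=\lfloor2^{\theta n}\rfloor$, $k=\lceil1/\theta\rceil$ and $X=\{1,\dots,n\}\times\{1,\dots,Q\}$.

Choose a center $\zeta_{ij}\in\{0,1\}^n$ for each parameter, independently and uniformly. Say that $u\in\{0,1\}^n$ is *far* from a center if their Hamming distance exceeds $\rho n$. For large $n$, a given $u$ is far from more than $k$ centers with probability at most
$$\bigl(nQ\,2^{-3\theta n}\bigr)^{k+1}\le2^{-\theta n(k+1)}<2^{-n}.$$
We can therefore fix centers such that every $u$ is far from at most $k$ of them. The class consists of the concepts
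$$h_u(i,j)=\begin{cases}0,&u\text{ is far from }\zeta_{ij},\\ u_i,&\text{otherwise.}\end{cases}$$
Thus $h_u(i,j)=u_i$ except at $k$ or fewer parameters.

To bound the dimension, consider the following learner on distinct parameters labelled by $h_u$. It selects 0 until its first error, say at $(i,j)$. It then stores $v=\zeta_{ij}$, which is within distance $\rho n$ of $u$. Afterwards it selects $v_{i'}$ at $(i',j')$, and flips that bit upon an error.

Each later error moves $v$ one step toward $u$, except for at most $k$ errors that move it one step away. So there are at most $1+\rho n+2k$ errors, which is at most $d$ for large $d$. A complete shattered tree has distinct parameters on each path, and forces as many errors as its depth. Hence the dimension is at most $d$.

Next we define a reference process with stages $i=1,\dots,n$. At the start of stage $i$, choose a *nominal output* $u_i$ that differs from the current policy on at least $Q/2$ of the parameters $(i,j)$. Present these parameters one at a time until the policy switches, and then begin the next stage. Each observed output is the nominal output flipped with probability $p$. Stop after $N$ iterations or $n$ switches. For large $d$ we have $N\le Q/2$, so no stage runs out of parameters.

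Let $\omega$ be the record of policies and outputs. Let $u(\omega)$ be the vector of nominal outputs, padded with zeros. Let $J(\omega)$ be the set of iterations at which $h_{u(\omega)}$ differs from the nominal output. No parameter is repeated, so $|J(\omega)|\le k$. There are at most $(N+1)^k$ such sets. Hence some fixed $J$ satisfies $J(\omega)=J$ with probability at least $(N+1)^{-k}$.

The actual environment chooses parameters by the same rule. Its preference is the nominal output, reversed at the iterations in $J$. If this would leave no concept that agrees with all preferences so far, or once the process has stopped, it follows a remaining concept from then on. Each output is the preference flipped with probability $p$. Every run is therefore stable with margin $1-2p$.

Along a record with $J(\omega)=J$, the concept $h_{u(\omega)}$ agrees with all the prescribed preferences. The two processes then differ only in the distributions of at most $k$ outputs. So the record has at least $p^k$ times its reference probability.

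Every selection in such a record differs from the nominal output. The record thus contains either $n>\kappa d$ switches or at least $N-k$ wrong selections. ■

Take $p=1/4$, $N=d^2$ and $\alpha=\frac12(p/(N+1))^k$. With equality in (3), the bound (5) allows only $O(d\log d)$ wrong selections in the first $N$ iterations. For large $d$ this is less than $N-k$. Hence no learner satisfies Theorem 4.1 for all classes with $2+\varepsilon$ replaced by a constant below 2.

## VI. Conclusions

For classes with finitely many outputs and finite Littlestone dimension, the cost of a deviation depends on whether it is random or adversarial. Random deviations from a preference in the class cost, with high probability, at most $(2+\varepsilon)d+O_\varepsilon(1)$ switches per drift, however many of them occur. Adversarial deviations cost $\Theta(d(1+\Delta/A))$ switches when deterministic recovery within $A\ge Cd$ errors is required.

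Our policies may lie outside the class, our constants other than the factor 2 are not optimized, and $\Phi$ and the forecast may be expensive to compute. Finding efficient versions for the classes used on physical robots remains open.
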